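\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\npmatrix}[1]{\left( \begin{matrix} #1 \end{matrix} \right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\spr}{\mathrm{st}_+}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{\bf Completely Positive Matrices and Matrix Powers with Nearly Quadratic SNT-rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A completely positive matrix of rank $r\ge 2$ has SNT-rank at most $r(r+1)/2-1$, a bound inherited from the cp-rank. We show that this bound is optimal up to logarithmic factors. For every large $r$ there is a completely positive matrix of rank $r$ whose SNT-rank, and even nonnegative rank, is at least $r^2/(\log r)^{3+o(1)}$. A quadratic upper bound also holds for all powers $A^k$, $k\ge 2$, of a symmetric nonnegative matrix $A$ of rank $r$. We prove that the exponent $2$ cannot be lowered for any fixed $k\ge 2$, nor for $k=o(\log r/\log\log r)$. All the examples can be chosen to have positive integer entries.
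\end{abstract}

\end{frontmatter}

\section{Introduction and Notation}

The rank of a nonnegative matrix in general says little about the size of its nonnegative factorizations, which can be arbitrarily large already in rank three \cite{BL}. Completely positive matrices are an exception, and so are the powers of symmetric nonnegative matrices. For both classes a factorization of size quadratic in the rank always exists. In this work we show that a nearly quadratic size can be necessary.

We write $\R_+^{n\times m}$ for the set of entry-wise nonnegative $n\times m$ matrices, $\mc S_n^+$ for the symmetric matrices in $\R_+^{n\times n}$, $J$ for an all-ones matrix of appropriate size, and $[m]$ for $\{1,\ldots,m\}$. The Kronecker and Hadamard products are denoted by $\otimes$ and $\circ$, and $M[\mc R,\mc C]$ is the submatrix of $M$ with rows in $\mc R$ and columns in $\mc C$. Logarithms are to base $2$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

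\subsection{Three Factorization Ranks}

We call a nonnegative matrix of rank one a \emph{term}. The \emph{nonnegative rank} $\rk_+(M)$ is the least number of terms with sum $M$. A \emph{rectangle} of $M$ is a set of positions $\mc R\times\mc C$ such that $M[\mc R,\mc C]$ is entry-wise positive. If $M$ is a sum of terms, then the support of each of them is a rectangle of $M$.

A matrix $A\in\mc S_n^+$ is \emph{completely positive} if $A=BB^T$ for some $B\in\R_+^{n\times g}$, and the least such $g$ is $\cp(A)$. Kokol Bukov\v{s}ek and \v{S}migoc \cite{KS} introduced the following relaxation.

\begin{definition}
The \emph{SNT-rank} $\spr(A)$ of $A\in \mc S_n^+$ is the least $g$ such that $A=BCB^T$ with $B\in\R_+^{n\times g}$ and $C\in\mc S_g^+$.
\end{definition}

By \cite[Propositions 2.1 and 2.3],
\begin{equation}\label{eq:compare}
\rk_+(A)\le \spr(A)\le 2\,\rk_+(A),
\end{equation}
and $\spr(A)\le\cp(A)$ when $A$ is completely positive.

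\subsection{Bounds in Terms of the Rank}

By the work of Hannah and Laffey \cite{HL} and of Barioli and Berman \cite{BB}, the largest cp-rank of a completely positive matrix of rank $r\ge2$ is $r(r+1)/2-1$. The second of the open questions in \cite{KS} records that the SNT-rank of such matrices obeys the same upper bound. Sharpness does not carry over automatically, because the middle factor can save a great deal. For example, an $n\times n$ matrix can have cp-rank of order $n^2$ \cite{BS}, while its SNT-rank is at most $n$.

Powers are also considered in \cite{KS}. There it is shown that $\spr(A^k)\le\spr(A)$, and that squaring can reduce the SNT-rank to the rank \cite[Proposition 2.2 and Example 2.4]{KS}. Since $A^2$ is completely positive, the two topics are closely related. We define
$$\sigma_k(r):=\sup\{\spr(A^k);\ A\in\mc S_n^+ \text{ for some } n,\ \rk(A)=r\}.$$
Then $\sigma_1(r)=\infty$ for $r\ge3$, whereas $\sigma_k(r)=O(r^2)$ for $k\ge 2$.

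Later work on the SNT-rank treats zero patterns \cite{KS2}, Kronecker products and Euclidean distance matrices; see \cite{CC}, which also reports on results of Shitov. For general nonnegative matrices, Kwan, Sauermann and Zhao \cite{KSZ} constructed $m\times m$ matrices of rank $m^{o(1)}$ and nonnegative rank $m^{1-o(1)}$. A gap of that size cannot occur in a completely positive matrix. We are not aware of an earlier lower bound, superlinear in $r$, for the largest SNT-rank or nonnegative rank of a completely positive matrix of rank $r$, or for $\sigma_k(r)$ with $k\ge2$.

\subsection{Overview}

Section \ref{sec:basic} reduces both problems to finding products of nonnegative matrices of low rank that have large nonnegative rank. In Section \ref{sec:cp} we obtain, for all large $r$, completely positive matrices of rank $r$ with nonnegative rank
$$\Omega\left(\frac{r^2}{(\log r)^3(\log\log r)^5}\right).$$
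Section \ref{sec:powers} uses a different construction to show that, for all large $r$ and all $k\ge3$,
$$\sigma_3(r)\ge \frac{r^2}{(\log r)^{O(1)}}\quad\text{and}\quad \sigma_k(r)\ge r^2\,2^{-O\left(\sqrt{k\log r\log\log r}\right)}.$$
In particular $\sigma_k(r)=r^{2-o(1)}$ for every fixed $k\ge2$. We end with three open questions.

\section{Basic Observations}\label{sec:basic}

We begin with the upper bounds against which our examples are measured.

\begin{proposition}\label{prop:upper}
Let $A\in\mc S_n^+$ have rank $r\ge2$. Then:
\begin{enumerate}
\item $r\le \rk_+(A^k)\le\rk_+(A^j)$ for $1\le j\le k$,
\item $A^2$ is completely positive of rank $r$, and $\spr(A^2)\le r(r+1)/2-1$,
\item $\spr(A^k)\le r(r+1)-2$ for all $k\ge2$.
\end{enumerate}
\end{proposition}

\begin{proof}
All powers of a symmetric matrix have the same rank, and multiplication by a nonnegative matrix does not increase $\rk_+$. This gives item 1. Item 2 follows from $A^2=AA^T$ and the bound on the cp-rank. By \eqref{eq:compare} and item 1, $\spr(A^k)\le2\,\rk_+(A^2)\le 2\,\spr(A^2)$, which gives item 3.
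\end{proof}

The next lemma allows us to disregard symmetry and positivity in the constructions.

\begin{lemma}\label{lem:transfer}
Let $U_1,\ldots,U_k$ be nonzero nonnegative rational matrices whose product is defined, and let $r\ge 2\sum_{s}\rk(U_s)$ be an integer. Then there is a symmetric matrix $A$ of rank $r$, with positive integer entries, such that
$$\rk_+(A^k)\ge\rk_+(U_1\cdots U_k).$$
\end{lemma}

\begin{proof}
The matrix
$$A_0=\npmatrix{0&U_1&&\\ U_1^T&0&\ddots&\\ &\ddots&\ddots&U_k\\ &&U_k^T&0}$$
has rank at most $r$, and the top right block of $A_0^k$ is $U_1\cdots U_k$. Let $A_1=A_0\oplus I$, with the identity block chosen so that $\rk(A_1)=r$. For $\theta>0$ the matrix $A(\theta)=(I+\theta J)A_1(I+\theta J)$ is symmetric, positive and of rank $r$, and $A(\theta)^k\to A_1^k$ as $\theta\to0$.

The matrices of a given size with nonnegative rank at most $g$ form a closed set. Indeed, the terms in a decomposition are entry-wise bounded by their sum, so one can pass to convergent subsequences. Hence $\rk_+(A(\theta)^k)\ge\rk_+(A_1^k)$ for all small $\theta$. We choose such a rational $\theta$ and clear denominators.
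\end{proof}

Both of our constructions develop the following example.

\begin{example}\label{ex:kron}
For $H\in\R_+^{m\times m}$, each factor on the left of
$$(I_m\otimes H)(H\otimes I_m)=H\otimes H$$
has rank $m\,\rk(H)$. Let $H$ be the integer matrix from the proof of \cite[Theorem 3.1]{KSZ}, where $m$ is a power of $2$. It has rank $m^{o(1)}$ and at least $m^2/4$ positive entries, and its rectangles have size at most $m^{1+o(1)}$. Then $H\otimes H$ has at least $m^4/16$ positive entries. Each of its rectangles lies in a product of two rectangles of $H$, so $\rk_+(H\otimes H)\ge m^{2-o(1)}$. Lemma \ref{lem:transfer} now gives completely positive matrices of rank $r=m^{1+o(1)}$ and nonnegative rank $r^{2-o(1)}$.
\end{example}

\section{Completely Positive Matrices}\label{sec:cp}

We sharpen Example \ref{ex:kron} in two steps. First we replace $H$ by an integer matrix of logarithmic rank, which may have negative entries. Then we restore nonnegativity at a small cost in rank.

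We need Razborov's corruption lemma \cite{Raz}. The version below is \cite[Lemma 4]{BFPS} with $\epsilon=1/2$.

\begin{lemma}\label{lem:raz}
There are constants $\gamma>0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$, and for $i=0,1$ let $\mu_i$ be the uniform distribution on pairs of $\ell$-subsets of $[4\ell-1]$ that have exactly $i$ common elements. Then all families $\mc A,\mc B$ of $\ell$-subsets satisfy
$$\mu_1(\mc A\times\mc B)\ge\tfrac12\,\mu_0(\mc A\times\mc B)-2^{-\gamma\ell}.$$
\end{lemma}

We apply it to a random selection of columns of a set intersection matrix. Exposing the columns one at a time is in the spirit of the method of Kleitman and Winston \cite{KW}.

\begin{lemma}\label{lem:F}
For every $m\ge2$ there are an integer matrix $F$ with $m$ columns and a nonnegative matrix $W$ of the same size such that:
\begin{enumerate}
\item $\rk(F)=O(\log m)$,
\item every column of $W$ sums to $1$, and $W_{xj}>0$ only if $F_{xj}=1$,
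\item if $F[\mc A,\mc J]$ has no zero entry, then the entries of $W[\mc A,\mc J]$ sum to $O(\sqrt{\log m})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s\ge\ell_0$ be the least positive integer with $\eta:=2^{-\gamma s}\le(6m)^{-2}$, so that $s=O(\log m)$. Let $X$ be the family of $3s$-subsets of $[9s-1]$. For $i=0,1$ let $\nu_i$ be the uniform distribution on the pairs $(x,y)\in X^2$ with $|x\cap y|=s+i$.

By symmetry, $\nu_i$ can be sampled as follows. Choose a uniformly random $s$-subset $S$ of $[9s-1]$, draw $(a,b)$ from $\mu_i$ on the remaining $8s-1$ points with $\ell=2s$, and take $(a\cup S,b\cup S)$. Applying Lemma \ref{lem:raz} for each $S$ and averaging, we get
\begin{equation}\label{eq:corr}
\nu_1(\mc A\times\mc B)\ge\tfrac12\,\nu_0(\mc A\times\mc B)-\eta^2\quad\text{for all }\mc A,\mc B\subseteq X.
\end{equation}
For fixed $y\in X$, the proportion of $x\in X$ with $|x\cap y|=s+1$ is
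$$\delta=\binom{3s}{s+1}\binom{6s-1}{2s-1}\Big/\binom{9s-1}{3s}=\Theta(s^{-1/2}).$$
Here we used that the three binomial coefficients are within constant factors of $\binom{3h}{h}=\Theta(h^{-1/2}(27/4)^h)$ for $h=s,2s,3s$, respectively.

Among the $x\in X$ with $|x\cap y|=s+i$, let $p_i(\mc A,y)$ be the proportion that belong to $\mc A$. Thus $\nu_i(\mc A\times\mc B)=|X|^{-1}\sum_{y\in\mc B}p_i(\mc A,y)$. Call $y$ \emph{exceptional for $\mc A$} if
$$p_1(\mc A,y)<\tfrac12\,p_0(\mc A,y)-\eta.$$
Taking $\mc B$ in \eqref{eq:corr} to be the set of exceptional $y$ shows that at most $\eta|X|$ of them exist.

Choose $y_1,\ldots,y_m\in X$ independently and uniformly. For a sequence $j_1,\ldots,j_t$ of distinct elements of $[m]$ and $1\le h\le t+1$, put
$$\mc A_h=\{x\in X;\ |x\cap y_{j_l}|\ne s+1\text{ for all }l<h\}.$$
Call the position $h\le t$ \emph{bad} if $y_{j_h}$ is exceptional for $\mc A_h$, and \emph{good} otherwise. Given $y_{j_1},\ldots,y_{j_{h-1}}$, position $h$ is bad with probability at most $\eta$. So at least $t/2$ positions are bad with probability at most $2^t\eta^{t/2}$. There are at most $m^t$ sequences of length $t$, and
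$$\sum_{t\ge1}(2m\sqrt\eta)^t\le\sum_{t\ge1}3^{-t}<1.$$
We may therefore fix $y_1,\ldots,y_m$ so that in every nonempty sequence fewer than half of the positions are bad. This applies to initial segments as well. Hence, in every sequence and for every $l$, the $l$-th bad position, if there is one, comes after the $l$-th good position.

For $x\in X$ and $j\in[m]$ define
$$F_{xj}=s+1-|x\cap y_j|,$$
and let the $j$-th column of $W$ be the uniform distribution on $\{x;\ F_{xj}=1\}$. Then $\rk(F)\le9s$, and items 1 and 2 hold.

Suppose that $F[\mc A,\mc J]$ has no zero entry. List $\mc J$ as $j_1,\ldots,j_t$ so that $p_0(\mc A,y_{j_h})$ is nonincreasing in $h$. The sum in item 3 is $\sum_hp_0(\mc A,y_{j_h})$, and by the ordering the bad positions contribute no more to it than the good ones. Since $\mc A\subseteq\mc A_h$ for all $h$, the sum is at most
$$2\sum_{h\text{ good}}p_0(\mc A_h,y_{j_h})\le4\sum_{h=1}^t p_1(\mc A_h,y_{j_h})+4m\eta.$$
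Finally, $p_1(\mc A_h,y_{j_h})=|\mc A_h\setminus\mc A_{h+1}|/(\delta|X|)$, and the sets $\mc A_h\setminus\mc A_{h+1}$ are disjoint. So the right hand side is at most $4/\delta+1=O(\sqrt{\log m})$.
\end{proof}

Passing from $F$ to $F\circ F$ would restore nonnegativity, but it could square the rank. In the next proposition the quadratic correction is paid for only once for an entire block.

\begin{proposition}\label{prop:step}
Let $U_0,V_0$ be nonnegative integer matrices of rank at most $r_0$ whose product is defined, and let $m\ge2$. Then there are nonnegative integer matrices $U,V$ such that:
\begin{enumerate}
\item $\rk(U)$ and $\rk(V)$ are $O\big(m\log m\,(r_0+\log m)\big)$,
\item $\rk_+(UV)=\Omega(m^2/\log m)\cdot\rk_+(U_0V_0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K$ be the largest entry of $U_0$ and $V_0$. For an integer $f$ put
$$U_0(f)=fU_0+K(f^2-f)J,\qquad V_0(f)=fV_0+K(f^2-f)J.$$
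These matrices are nonnegative. This is clear for $f\ge0$, and for $f<0$ their entries are at least $Kf^2$. They vanish for $f=0$, and they equal $U_0$ and $V_0$ for $f=1$.

Take $F$ and $W$ from Lemma \ref{lem:F}, with rows indexed by $X$. For $x,x'\in X$ and $i,i',j,j'\in[m]$ define the blocks of $U$ and $V$ by
$$U_{(x,i),(j',i')}=\begin{cases}U_0(F_{xj'}),& i'=i,\\ 0,& i'\ne i,\end{cases}\qquad
V_{(j',i'),(j,x')}=\begin{cases}V_0(F_{x'i'}),& j'=j,\\ 0,& j'\ne j.\end{cases}$$
Up to permutations, $U$ is a direct sum of $m$ copies of
$$F\otimes U_0+K(F\circ F-F)\otimes J.$$
With $\rho=\rk(F)$ this gives $\rk(U)\le m(\rho r_0+\rho^2+\rho)$. The same bound holds for $V$, which proves item 1.

The blocks of the product are
$$(UV)_{(x,i),(j,x')}=U_0(F_{xj})\,V_0(F_{x'i}).$$
Give this block the weight $W_{xj}W_{x'i}$, so that the total weight is $m^2$. We now use the usual double count for fractional covers \cite{KKN}. Write $UV$ as a sum of $g$ terms. A block of positive weight equals $U_0V_0$, so at least $\rk_+(U_0V_0)$ of the terms are nonzero on it.

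On the other hand, the blocks on which one given term is nonzero form a product $\mc R\times\mc C$ of block rows and block columns. Let $\mc A\subseteq X$ and $\mc I\subseteq[m]$ be the projections of $\mc R$, and let $\mc J\subseteq[m]$ and $\mc A'\subseteq X$ be those of $\mc C$. A block vanishes when $F_{xj}=0$ or $F_{x'i}=0$, so neither $F[\mc A,\mc J]$ nor $F[\mc A',\mc I]$ has a zero entry. The weight of $\mc R\times \mc C$ is at most the product of the entry sums of $W[\mc A,\mc J]$ and $W[\mc A',\mc I]$, which is $O(\log m)$. Hence $m^2\,\rk_+(U_0V_0)\le g\cdot O(\log m)$.
\end{proof}

\begin{theorem}\label{thm:cp}
There is a constant $c>0$ such that for every sufficiently large $r$ there is a completely positive matrix $M$ of rank $r$ with
$$\spr(M)\ge\rk_+(M)\ge\frac{c\,r^2}{(\log r)^3(\log\log r)^5}.$$
Moreover, $M$ can be chosen as the square of a symmetric matrix with positive integer entries.
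\end{theorem}

\begin{proof}
Let $L=\lceil\log r\rceil$ and $\lambda=\log L$. Proposition \ref{prop:step} with $U_0=V_0=(1)$ and $m=L$ gives two matrices of rank $O(L\lambda^2)$ whose product has nonnegative rank $\Omega(L^2/\lambda)$. Apply the proposition again to this pair, now with $m=\lfloor c_0r/(L\lambda)^2\rfloor$ for a constant $0<c_0<1$. The resulting matrices $U,V$ have rank $O(mL^2\lambda^2)$, which is at most $r/4$ if $c_0$ is small enough. They satisfy
$$\rk_+(UV)=\Omega\left(\frac{m^2}{L}\cdot\frac{L^2}{\lambda}\right)=\Omega\left(\frac{r^2}{L^3\lambda^5}\right).$$
Take $A$ from Lemma \ref{lem:transfer} with $k=2$, and put $M=A^2$.
\end{proof}

\section{Higher Powers}\label{sec:powers}

To extend Example \ref{ex:kron} to $k$ factors, we would like to insert identity matrices between $I_m\otimes H$ and $H\otimes I_m$. These have rank $m^2$, which is too large. Think of the product as carrying an index $i$ from left to right and an index $j$ from right to left. We will let a middle factor carry only the sum $i+j$, as is done in network coding \cite{ACLY}. Quadratic weights, borrowed from Strassen's degeneration of the matrix multiplication tensor \cite{Str}, recover $i$ and $j$ in a limit. The price is an unwanted factor $\eps^{-2ij}$. A suitable pattern of zeros will make this factor harmless.

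The following lemma provides that pattern. The set system in its proof is the polynomial design of Nisan and Wigderson \cite{NW}.

\begin{lemma}\label{lem:R}
Let $L$ be a sufficiently large integer, $1\le m\le2^L$, and $t=L^7$. There is an integer matrix $R\in\R_+^{m\times m}$ such that:
\begin{enumerate}
\item $\rk(R)\le16L^{40}$,
\item at most $L^{-4}m^2$ entries of $R$ are zero,
\item every rectangle of $R$ has fewer than $t$ rows or fewer than $t$ columns.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be a power of $2$ with $L^{10}\le q<2L^{10}$. Let $S_1,\ldots,S_m\subseteq\mathbb F_q^2$ be the graphs of distinct polynomials of degree less than $L$. Each has $q$ points, and any two share fewer than $L$ points. Let $\xi:\mathbb F_q^2\to\{\pm1\}$ be uniformly random, and write $\xi(S)$ for the sum of its values on $S$.

Fix $\mc J\subseteq[m]$ of size $t$. For $j\in\mc J$ let $S_j'$ consist of the points of $S_j$ that lie in some other $S_l$ with $l\in\mc J$, and let $S_j''=S_j\setminus S_j'$. Then $|S'_j|\le L^8$. By Hoeffding's inequality, with probability at least $1-2te^{-L^2/2}$ we have $|\xi(S_j')|\le\sqrt q$ for all $j\in\mc J$. Condition on values of $\xi$ on $\bigcup_jS_j'$ for which this holds.

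The sets $S_j''$ are disjoint from each other and from $\bigcup_jS_j'$, and their sizes lie between $q/2$ and $q$. As $q$ is even, $|S_j''|$ has the same parity as $\xi(S_j')$. So the events $\xi(S_j'')=-\xi(S_j')$ are independent, and by Stirling's formula each has probability $\Omega(q^{-1/2})$. Since $tq^{-1/2}=\Omega(L^2)$, we get for large $L$
$$\Pr\big(\xi(S_j)\ne0\text{ for all }j\in\mc J\big)\le2te^{-L^2/2}+e^{-\Omega(L^2)}\le2^{-3L}.$$

Take independent copies $\xi_1,\ldots,\xi_m$ of $\xi$ and put $R_{ij}=\xi_i(S_j)^2$. This is the Hadamard square of a matrix of rank at most $q^2$, so item 1 holds. Each entry is zero with probability $2^{-q}\binom{q}{q/2}\le q^{-1/2}\le L^{-5}$. By Markov's inequality, item 2 fails with probability at most $1/L$. Item 3 fails with probability at most $m^{2t}2^{-3Lt}\le2^{-Lt}$. Hence some choice satisfies all three items.
\end{proof}

Fix $L$, $m$, $t$ and $R$ as in the lemma, and a positive integer $n$. We work with matrices whose rows and columns are indexed by $[m]^n\times[m]^n$. We write $(u,x)$ for a row index and $(y,v)$ for a column index.

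\begin{definition}
For a term $T$, let $f(T)$ be the number of the coordinates $u_1,\ldots,u_n,v_1,\ldots,v_n$ that are not constant on the support of $T$. The \emph{cost} of $T$ is $t^{f(T)}$. For a nonnegative matrix $M$, let $\tau(M)$ be the least total cost of a decomposition of $M$ into terms.
\end{definition}

The parameter $\tau$ is an integer, and
\begin{equation}\label{eq:tau}
\rk_+(M)\le\tau(M)\le t^{2n}\,\rk_+(M).
\end{equation}

\begin{lemma}\label{lem:limit}
Let $a,b\in[n]$, and let $M(\eps)$, $\eps>0$, and $M^*$ be nonnegative matrices such that:
\begin{enumerate}
\item $M(\eps)_{(u,x),(y,v)}=0$ whenever $R_{u_av_b}=0$,
\item $\eps^{2u_av_b}M(\eps)_{(u,x),(y,v)}\to M^*_{(u,x),(y,v)}$ as $\eps\to0$, for all indices.
\end{enumerate}
Then $\tau(M(\eps))\ge\tau(M^*)$ for all sufficiently small $\eps$.
\end{lemma}

\begin{proof}
Let $\widetilde M(\eps)$ be the rescaled matrix in item 2. We first show that
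\begin{equation}\label{eq:rescale}
\tau(\widetilde M(\eps))\le\tau(M(\eps)).
\end{equation}
Take a decomposition of $M(\eps)$ of least cost, and let $T$ be a term on whose support neither $u_a$ nor $v_b$ is constant. The support of $T$ is a product set. By item 1, the values of $u_a$ and the values of $v_b$ on it form a rectangle of $R$. So one of these two coordinates takes fewer than $t$ values. Splitting the rows or the columns of $T$ according to that coordinate writes $T$ as a sum of fewer than $t$ terms, each of cost at most $t^{f(T)-1}$.

We may thus assume that $u_a$ or $v_b$ is constant on the support of every term. For such a term, multiplying the entries by $\eps^{2u_av_b}$ is a positive scaling of the columns or of the rows. It preserves both rank and support, which proves \eqref{eq:rescale}.

If the conclusion of the lemma fails, then by \eqref{eq:rescale} the matrices $\widetilde M(\eps)$ have decompositions of cost at most $\tau(M^*)-1$ along a sequence $\eps\to0$. The number of terms is bounded, and so are their entries. Pass to a subsequence along which the number of terms and their supports are fixed, and every term converges. Each limit is either zero or a term with no larger support, and hence with no larger cost. The limits sum to $M^*$, so $\tau(M^*)\le\tau(M^*)-1$, a contradiction.
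\end{proof}

We now define the middle factors. For $\eps>0$ let $G(\eps)$ be the matrix indexed by $[m]\times[m]$ with entries
\begin{equation}\label{eq:G}
G(\eps)_{(i,\,j+d),\,(i+d,\,j)}=R_{ij}\,\eps^{d^2-2ij}
\end{equation}
for all integers $i,j,d$ with $i,j,i+d,j+d\in[m]$, and with all other entries zero. Let $G^*$ be the diagonal matrix with $G^*_{(i,j),(i,j)}=R_{ij}$.

The entry of $G(\eps)$ in row $(i,j')$ and column $(i',j)$ vanishes unless $i+j'=i'+j$. In that case it equals $\eps^{(j')^2}R_{ij}\,\eps^{-j^2-2i'j}$. So, up to permuting and scaling rows and columns, $G(\eps)$ is a direct sum of $2m-1$ submatrices of $R$, one for each value of $i+j'$. For large $L$ this gives
\begin{equation}\label{eq:rkG}
\rk(G(\eps))\le2m\,\rk(R)\le L^{41}m.
\end{equation}

Lemma \ref{lem:limit} lets us replace a factor $G(\eps)$ in a product by $G^*$, provided that $i$ and $j$ in \eqref{eq:G} are coordinates of the row and column indices of the whole product. A single pair of indices can be used in this way only once. We therefore send $n$ indices in each direction, and pair them differently in each factor.

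\begin{proposition}\label{prop:chain}
Let $L$ be a sufficiently large integer, $3\le k\le L$, $1\le n\le L$ and $1\le m\le2^L$. Then there are nonnegative rational matrices $U_1,\ldots,U_k$ of order $m^{2n}$ such that:
\begin{enumerate}
\item $\rk(U_s)\le L^{41n}m^{n+k-3}$ for all $s$,
\item $\rk_+(U_1\cdots U_k)\ge\frac12L^{-28n}m^{2n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
All matrices are indexed by $[m]^n\times[m]^n$. We call the first $n$ coordinates of an index its $u$-coordinates, and the last $n$ its $v$-coordinates. Put
$$U_1=I_{m^n}\otimes R^{\otimes n},\qquad U_k=R^{\otimes n}\otimes I_{m^n}.$$
For $2\le s\le k-1$ let
$$\mc P_s=\{(a,b)\in[n]^2;\ b-a=s-2\},$$
and let $\mc P$ be the union of these disjoint sets. To each $(a,b)\in\mc P$ we will assign a matrix $G_{ab}$, which is either $G^*$ or $G(\eps)$ for some $\eps$. Let $U_s$ be the Kronecker product in which $G_{ab}$ acts on the $a$-th $u$-coordinate and the $b$-th $v$-coordinate, for each $(a,b)\in\mc P_s$, and $I_m$ acts on each remaining coordinate.

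Suppose that every $G_{ab}$ is of the form $G(\eps)$. Since $n-k+3\le|\mc P_s|\le n$, inequality \eqref{eq:rkG} gives
$$\rk(U_s)\le(L^{41}m)^{|\mc P_s|}\,m^{2(n-|\mc P_s|)}\le L^{41n}m^{n+k-3}$$
for $2\le s\le k-1$. The matrices $U_1$ and $U_k$ have rank $(m\,\rk(R))^n$. So item 1 holds for all values of the parameters, and it remains to choose them.

List the $p$ elements of $\mc P$ so that $a+b$ is nondecreasing. For $0\le h\le p$, let $M_h$ be the product $U_1\cdots U_k$ in which the first $h$ pairs are assigned $G^*$, and the $l$-th pair is assigned $G(\eps_l)$ for $l>h$. We choose positive rational numbers $\eps_p,\eps_{p-1},\ldots,\eps_1$, in this order, so that
\begin{equation}\label{eq:mono}
\tau(M_{h-1})\ge\tau(M_h)\quad\text{for }h=p,\ldots,1.
\end{equation}

Suppose that $\eps_{h+1},\ldots,\eps_p$ are fixed. Let $(a,b)\in\mc P_s$ be the $h$-th pair, and regard $M_{h-1}$ as a function of $\eps=\eps_h$. Its entry in row $(u,x)$ and column $(y,v)$ is a sum over all paths of indices
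$$(u,x)=(u^0,v^0),\ (u^1,v^1),\ \ldots,\ (u^k,v^k)=(y,v).$$
A path contributes the product, over $l\in[k]$, of the entries of $U_l$ in row $(u^{l-1},v^{l-1})$ and column $(u^l,v^l)$. We claim that every path with a nonzero contribution satisfies
\begin{equation}\label{eq:exact}
u^{s-1}_a=u_a\quad\text{and}\quad v^s_b=v_b.
\end{equation}

The factor $U_1$ preserves all $u$-coordinates. For $2\le l<s$, the $a$-th $u$-coordinate belongs in $U_l$ to the pair $(a,a+l-2)$, whose sum is smaller than $a+b$. That pair comes earlier in the list, so it is assigned the diagonal matrix $G^*$, and the coordinate is preserved. Similarly, $U_k$ preserves all $v$-coordinates. For $s<l\le k-1$, the $b$-th $v$-coordinate is either unpaired in $U_l$, or belongs to the pair $(b-l+2,b)$, whose sum is again smaller than $a+b$. In both cases it is preserved. This proves \eqref{eq:exact}.

By \eqref{eq:G} and \eqref{eq:exact}, the pair $(a,b)$ contributes to such a path the factor
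$$R_{u_av_b}\,\eps^{d^2-2u_av_b},\quad\text{where } d=u_a^s-u_a=v_b^{s-1}-v_b.$$
No other factor depends on $\eps$. Hence the entry vanishes if $R_{u_av_b}=0$. After multiplication by $\eps^{2u_av_b}$, the paths with $d\ne0$ contribute a quantity that tends to zero with $\eps$. The paths with $d=0$ contribute exactly the corresponding entry of $M_h$. By Lemma \ref{lem:limit}, every sufficiently small rational $\eps_h$ satisfies \eqref{eq:mono}.

In $M_p$ all middle factors are diagonal, so
$$(M_p)_{(u,x),(y,v)}=\prod_{b=1}^nR_{x_bv_b}\prod_{(a,b)\in\mc P}R_{u_av_b}\prod_{a=1}^nR_{u_ay_a}.$$
There are at most $kn\le L^2$ factors, and each vanishes on at most a proportion $L^{-4}$ of the positions. So $M_p$ has at least $\frac12m^{4n}$ positive entries. The projection of a rectangle of $M_p$ to any of the $2n$ pairs of coordinates $(x_b,v_b)$ and $(u_a,y_a)$ is a rectangle of $R$, and has at most $tm$ elements. These pairs exhaust the $4n$ coordinates, so a rectangle of $M_p$ has at most $(tm)^{2n}$ elements. Thus $\rk_+(M_p)\ge\frac12(m/t)^{2n}$. By \eqref{eq:tau} and \eqref{eq:mono},
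$$\rk_+(M_0)\ge t^{-2n}\tau(M_0)\ge t^{-2n}\tau(M_p)\ge\tfrac12\,t^{-4n}m^{2n}.$$
Since $t=L^7$, the factors of $M_0$ satisfy both items.
\end{proof}

\begin{example}
For $k=4$ and $n=2$ we have $\mc P_2=\{(1,1),(2,2)\}$ and $\mc P_3=\{(1,2)\}$, and the list is $(1,1),(1,2),(2,2)$. The index $v_1$ passes unchanged through $U_4$ and $U_3$, and meets $u_1$ in $U_2$. Once $G_{11}$ is replaced by $G^*$, the index $u_1$ reaches $U_3$ unchanged, where it meets $v_2$. Once $G_{12}$ is replaced as well, $v_2$ reaches $U_2$ unchanged, where it meets $u_2$.
\end{example}

\begin{theorem}\label{thm:powers}
There are constants $\kappa$ and $r_0$ such that the following hold for every $r\ge r_0$.
\begin{enumerate}
\item There is a symmetric matrix $A$ of rank $r$, with positive integer entries, such that
$$\spr(A^3)\ge\rk_+(A^3)\ge r^2/(\log r)^{\kappa}.$$
\item For every $k\ge3$ there is a symmetric matrix $A$ of rank $r$, with positive integer entries, such that
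$$\spr(A^j)\ge\rk_+(A^j)\ge r^2\,2^{-\kappa\sqrt{k\log r\log\log r}}\quad\text{for all }j=1,\ldots,k.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L=\lceil\log r\rceil$. For item 1, apply Proposition \ref{prop:chain} with $k=3$, $n=1$ and $m=\lfloor r/(6L^{41})\rfloor$. Lemma \ref{lem:transfer} then gives $A$ with $\rk_+(A^3)=\Omega(r^2/L^{110})$.

For item 2 put $\Delta=\sqrt{kL\log L}$. By Proposition \ref{prop:upper} it is enough to find $A$ with $\rk_+(A^k)\ge r^22^{-O(\Delta)}$. If $L\le100\Delta$, then $A=I_r+J$ will do, since $r\ge r^22^{-L}$. So assume that $L>100\Delta$, and let $n=\lceil\Delta/\log L\rceil$. Then
$$k\le L,\qquad n\le L,\qquad n\log L\le2\Delta,\qquad kL/n\le\Delta.$$
In particular $2kL^{41n}\le L^{43n}\le2^{86\Delta}\le r$. Define the real number $z\ge1$ by
$$2kL^{41n}z^{n+k-3}=r,$$
and put $m=\lfloor z\rfloor\ge z/2$. From $z^n\le r\le2^L$ we get $m\le2^L$ and $z^{k-3}\le2^{kL/n}\le2^\Delta$. Hence $z^n\ge r\,2^{-87\Delta}$. The matrices in Proposition \ref{prop:chain} have rank at most $r/(2k)$, so Lemma \ref{lem:transfer} gives $A$ of rank $r$ with
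$$\rk_+(A^k)\ge\tfrac12\,L^{-28n}4^{-n}z^{2n}\ge r^22^{-O(\Delta)},$$
as required.
\end{proof}

Combining Theorems \ref{thm:cp} and \ref{thm:powers} with Proposition \ref{prop:upper}, we obtain the growth exponent of $\sigma_k$.

\begin{corollary}\label{cor:sigma}
For every fixed $k\ge2$ we have $\sigma_k(r)=r^{2-o(1)}$ as $r\to\infty$. The same holds if $k=k(r)\ge2$ satisfies $k=o(\log r/\log\log r)$.
\end{corollary}

\section{Conclusion and open questions}

In the worst case over completely positive matrices of a given rank, neither a middle factor nor a nonsymmetric factorization improves on the cp-rank bound by more than a polylogarithmic factor. Taking a fixed higher power does not change the exponent either. The following questions remain.

\begin{enumerate}
\item Are there completely positive matrices of rank $r$ with SNT-rank $\Omega(r^2)$? Theorem \ref{thm:cp} leaves a gap of $(\log r)^{3+o(1)}$.
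\item For fixed $k\ge4$, is $\sigma_k(r)$ within a polylogarithmic factor of $r^2$, as it is for $k=2,3$? How far can the range of $k$ in Corollary \ref{cor:sigma} be extended?
\item Lemmas \ref{lem:F} and \ref{lem:R} are probabilistic, and the parameters $\eps_h$ come from a compactness argument. Are there explicit examples for Theorem \ref{thm:powers} whose entries are bounded by a polynomial in $r$ when $k$ is fixed?
\end{enumerate}

\end{document}
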